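# Postselected quantum property testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In postselected hypothesis testing, a measurement may return an inconclusive outcome at no cost, and errors are counted only among the conclusive outcomes. We ask how many copies of a high-dimensional state this can save. For hypotheses that depend only on the spectrum and lie a constant trace distance apart, we prove that a postselected test on $n$ copies can be replaced by a conventional test on $O(n^3)$ copies, whatever the dimension and however rare the conclusive outcomes. If the gap between the hypotheses may be widened by a constant, $O(n^2\log^2 n)$ copies suffice. Both exponents are optimal, and no dimension-free bound exists for symmetric properties of classical distributions. We also determine the saving in three basic tasks, in dimension $d$ and at small trace-distance accuracy $\varepsilon$. With postselection, worst-case state certification takes $\Theta(\sqrt d/\varepsilon)$ copies, and spectrum estimation at constant $\varepsilon$ takes nearly $d$ copies. Tomography still takes $\Theta(d^2/\varepsilon^2)$ copies. A polynomial bound on the saving extends to noise-tolerant tests of entanglement properties with a fixed number of parties.

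## I. Introduction

### A. Background

Quantum hypothesis testing asks how reliably copies of an unknown state can be assigned to one of two hypotheses. Regula, Lami and Wilde [1] studied the version in which the tester may abstain and error probabilities are conditioned on a conclusive outcome. For two states, they showed that the least conditional type II error at conditional type I error $\alpha\in(0,1)$ is

$$
\overline\beta_\alpha(\rho,\sigma)=\Big(\tfrac{\alpha}{1-\alpha}\,2^{D_\Omega(\rho\|\sigma)}+1\Big)^{-1}. \tag{1}
$$

Here $D_\Omega(\rho\|\sigma)=D_{\max}(\rho\|\sigma)+D_{\max}(\sigma\|\rho)$ is the Hilbert projective metric, and $D_{\max}(\rho\|\sigma)=\log_2\inf\{c:\rho\le c\sigma\}$.

As they noted, it is hard to compare an $n$-copy postselected test with a conventional one. Repeating the test until it is conclusive can be very expensive. For example, projecting $n$ copies of the maximally mixed state onto the symmetric subspace succeeds with a probability that tends to $1/n!$ as the dimension grows.

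For a fixed pair of states, Ji and Regula [2] determined the asymptotic trade-off between errors and conclusiveness. Abstention has also been studied in the estimation of particular families of states [3, 4] and in query complexity [5]. These works do not address how the number of copies depends on the dimension $d$.

Without postselection, that dependence is well understood. Certifying a state takes $\Theta(d/\varepsilon^2)$ copies [6, 7], tomography takes $\Theta(d^2/\varepsilon^2)$ [8, 9], and spectrum estimation takes nearly $d^2$ [10–13]. To our knowledge, the postselected versions of these problems have not been studied. Nor has it been asked whether a postselected test can be simulated with polynomially many copies.

The closest result we know is due to Wu, Tong, Propson, Quek and Mao [14, Lemma S14]. They estimate the success probability of the $n$-copy symmetric projection to constant relative error from $O(n^3)$ copies. Our first theorem uses such an estimate for every unitarily invariant measurement outcome.

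### B. Setting

Let $\mathcal D_d$ be the set of states on $\mathbb C^d$, with $d\ge2$, and let $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. We receive $\rho^{\otimes n}$, where $\rho$ lies in one of two non-empty sets $\mathcal A,\mathcal B\subseteq\mathcal D_d$, and perform a measurement $\{M_1,M_2,M_?\}$.

The measurement *solves* the problem if, for every $\rho\in\mathcal A\cup\mathcal B$, a conclusive outcome has positive probability and the conditional error is at most $1/3$. With $F_i(\rho)=\operatorname{Tr}M_i\rho^{\otimes n}$, this reads

$$
F_1\ge 2F_2,\quad F_1>0\ \text{ on }\mathcal A;\qquad F_2\ge 2F_1,\quad F_2>0\ \text{ on }\mathcal B. \tag{2}
$$

Condition (2) is unchanged when $M_1$ and $M_2$ are rescaled together, so we need not normalise them. The least $n\ge1$ for which a solution exists is the **postselected sample complexity** $\overline S(\mathcal A,\mathcal B)$. Requiring $M_?=0$ gives the conventional sample complexity $S(\mathcal A,\mathcal B)$.

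Averaging (2) and applying (1) gives a criterion for lower bounds. Let $\omega$ and $\omega'$ be mixtures of states $\rho^{\otimes n}$ with $\rho$ in $\mathcal A$ and $\mathcal B$, respectively. Then

$$
\tfrac34\omega\le\omega'\le\tfrac54\omega\ \Longrightarrow\ D_\Omega(\omega\|\omega')<2\ \Longrightarrow\ \overline S(\mathcal A,\mathcal B)>n. \tag{3}
$$

A set of states is **spectral** if it is invariant under unitary conjugation. We identify it with the set of its spectra $x=(x_1\ge\dots\ge x_d)$, padded with zeros when needed.

A **postselected estimator** with accuracy $\varepsilon$ is a measurement whose conclusive outcomes are estimates. For every state, it must be conclusive with positive probability. Conditioned on this, the estimate must be $\varepsilon$-close with probability at least $2/3$. Distances are measured by $T$ for states and by $\frac12\|x-y\|_1$ for spectra.

Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless a subscript says otherwise.

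### C. Results

Our main results say that, for separated spectral hypotheses, postselection can be removed at a polynomial cost in copies. The cost depends neither on the dimension nor on the probability of a conclusive outcome.

**Separated hypotheses.** In Section II we consider spectral sets at trace distance at least $\eta$. Theorem 4 gives

$$
S(\mathcal A,\mathcal B)=O\Big(\frac{n^3}{\eta}+\frac{n^2}{\eta^2}\Big),\qquad n=\overline S(\mathcal A,\mathcal B).
$$

Proposition 5 shows that this is optimal up to a constant factor when $1/n\le\eta\le1/8$.

**Property testing.** The cubic example relies on an exact promise about one eigenvalue. In Section III we show that a small margin reduces the saving to a nearly quadratic one. If $\mathcal A,\mathcal B$ are spectral and $\mathcal B^\eta$ is the $\eta$-neighbourhood of $\mathcal B$, Theorem 8 gives

$$
S(\mathcal A,\mathcal B)=O\Big(\frac{n^2}{\eta^4}+\frac{n^2}{\eta^2}\log^2\frac{2n}{\eta}\Big),\qquad n=\overline S(\mathcal A,\mathcal B^\eta).
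$$

For constant $\eta$ this is optimal up to the logarithmic factor.

The classical analogues of both theorems are false. Uniformity of a distribution on $d$ points can be tested with $O(1/\varepsilon)$ postselected samples, whereas conventional tests need order $\sqrt d/\varepsilon^2$ [15].

**Certification and estimation.** Sections IV and V establish the last column of the following table.

| Task | Conventional | Postselected |
|---|---|---|
| Certification, worst-case target, $\varepsilon\le1/3$ | $\Theta(d/\varepsilon^2)$ | $\Theta(\sqrt d/\varepsilon)$ |
| Spectrum estimation, small constant $\varepsilon$ | nearly $d^2$ | nearly $d$ |
| Tomography, $\varepsilon\le1/100$ | $\Theta(d^2/\varepsilon^2)$ | $\Theta(d^2/\varepsilon^2)$ |

"Nearly $d$" means that $O_\varepsilon(d\log^4d)$ copies suffice, and that for every $k$ some constant accuracy requires order $d^{1-1/k}$ copies.

Section VI gives a polynomial simulation for hypotheses invariant under local unitaries of a fixed number of parties, provided that the postselected test tolerates depolarising noise.

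## II. Separated hypotheses

### A. Invariant measurements

For a partition $\lambda\vdash n$, let $\Pi_\lambda$ be the Schur–Weyl projector on $n$ copies and $s_\lambda$ the Schur polynomial. Let $f^\lambda$ and $f^{\lambda/\mu}$ count the standard tableaux of the indicated shapes. If $\rho$ has spectrum $x$, then

$$
\operatorname{Tr}\Pi_\lambda\rho^{\otimes n}=f^\lambda s_\lambda(x),\qquad 
\int (U\rho U^\dagger)^{\otimes n}\,dU=\sum_\lambda\frac{s_\lambda(x)}{s_\lambda(1^d)}\Pi_\lambda, \tag{4}
$$

where the sum runs over partitions with at most $d$ rows.

We call linear combinations of the $\Pi_\lambda$ *central*. For spectral hypotheses, averaging a test over permutations and over $U^{\otimes n}$ preserves (2). We may therefore assume that $M_1,M_2$ are central. Then $F_1,F_2$ are non-negative combinations of the $s_\lambda$ with $\lambda\vdash n$.

We use two standard identities [16, Chapter I]. Let $p_k(x)=\sum_ix_i^k$. For real vectors $x,z$, put $\delta_k=p_k(z)-p_k(x)$. Then

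$$
s_\lambda(z)=\sum_{j=0}^n\ \sum_{\mu\subseteq\lambda,\ \mu\vdash n-j}\frac{s_\mu(x)}{j!}\sum_{\pi\in\mathfrak S_j}\chi^{\lambda/\mu}(\pi)\prod_{c\in\pi}\delta_{|c|}. \tag{5}
$$

The product runs over the cycles of $\pi$, and $\chi^{\lambda/\mu}$ is the character of a representation of dimension $f^{\lambda/\mu}$. In particular, $|\chi^{\lambda/\mu}|\le f^{\lambda/\mu}$. The second identity is

$$
\sum_{j\ge0}\frac{t^j}{j!}\sum_{\pi\in\mathfrak S_j}\prod_{c\in\pi}a_{|c|}=\exp\sum_{k\ge1}\frac{a_kt^k}{k}. \tag{6}
$$

We also use a theorem of O'Donnell and Wright [8, Theorem 1.7]. From $m$ copies, a conventional measurement produces $\hat x$ with $\mathbb E\,\frac12\sum_{i\le K}|\hat x_i-x_i|\le(1.92K+0.5)/\sqrt m$. Hence $O(K^2/\delta^2)$ copies give

$$
\sum_{i\le K}|\hat x_i-x_i|\le\delta\qquad\text{with probability at least }0.9. \tag{7}
$$

The source of our dimension-free bounds is the next lemma. It says that deleting a box from $\lambda$ cannot increase $s_\lambda(x)$ by much, unless $x$ is close to having rank $n$. Write $\tau_n(x)=\sum_{i>n}x_i$.

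**Lemma 1.** *Let $x$ be a spectrum with $\tau=\tau_n(x)>0$. For all $\lambda\vdash n$ and $0\le j\le n$,*

$$
\sum_{\mu\subseteq\lambda,\ \mu\vdash n-j}f^{\lambda/\mu}s_\mu(x)\le\Big(\frac n\tau\Big)^js_\lambda(x).
$$

**Proof.** Let $\nu\vdash m$ with $1\le m\le n$. Write $s_\nu(x)=\sum_\alpha K_{\nu,\alpha}x^\alpha$, where $K_{\nu,\alpha}$ counts semistandard tableaux of shape $\nu$ and content $\alpha$. Write $\mu\nearrow\nu$ if $\mu$ is obtained by deleting one box.

If $|\alpha|=m-1$ and $\alpha_i=0$, then $K_{\nu,\alpha+e_i}=\sum_{\mu\nearrow\nu}K_{\mu,\alpha}$. Indeed, by symmetry we may order the alphabet so that $i$ is the largest letter, and then delete its box.

Since $\alpha$ has fewer than $n$ non-zero entries, $\sum_{i:\alpha_i=0}x_i\ge\tau$. Thus

$$
\tau\sum_{\mu\nearrow\nu}s_\mu(x)\le\sum_{|\alpha|=m-1}\ \sum_{i:\alpha_i=0}K_{\nu,\alpha+e_i}\,x^{\alpha+e_i}\le n\,s_\nu(x),
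$$

because each content of size $m$ arises from at most $n$ pairs $(\alpha,i)$. Apply this inequality $j$ times. The number of deletion sequences from $\lambda$ to $\mu$ is $f^{\lambda/\mu}$. ∎

### B. Estimating rare outcomes

We will estimate $F_1(\rho)$ and $F_2(\rho)$ to small relative error, without waiting for the corresponding outcomes to occur. To do so, we sum $M_i$ over all $n$-tuples in a larger sample and measure the resulting observable. This is a quantum U-statistic [17]. The formula below is the operator form of the variance formula for Poisson U-statistics [18].

Fix $\rho$. For an operator $A$ on $k$ copies and $j\le k$, define

$$
A_{(j)}=\operatorname{Tr}_{1,\dots,k-j}\big[A\,(\rho^{\otimes(k-j)}\otimes I^{\otimes j})\big].
$$

The map $A\mapsto A_{(j)}$ is positive.

**Lemma 2.** *For $k\ge1$, let $A_k$ be a permutation-invariant operator on $k$ copies, with $\|A_k\|_\infty\le C^k/k!$ for some $C$. Assume that the $A_k$ are all Hermitian or all central. Take a Poisson number of copies, with mean $N$, and measure*

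$$
\hat G=\sum_kN^{-k}\sum_{\mathbf i}A_k^{\mathbf i},
$$

*where $\mathbf i$ runs over ordered $k$-tuples of distinct copies. The outcome has mean $G(\rho)=\sum_k\operatorname{Tr}A_k\rho^{\otimes k}$, and*

$$
\mathbb E|\hat G-G(\rho)|^2=\sum_{j\ge1}\frac{\operatorname{Tr}B_j^\dagger B_j\rho^{\otimes j}}{j!\,N^j},\qquad B_j=\sum_{k\ge j}\frac{k!}{(k-j)!}(A_k)_{(j)}.
$$

**Proof.** For each sample size $m$, the operator $\hat G$ is Hermitian or central, and so can be measured. The falling factorial $m^{\underline k}$ has mean $N^k$, which gives the first claim.

In $\hat G^\dagger\hat G$, the number of pairs of tuples of lengths $k,l$ with exactly $j$ common entries is $\binom kj\binom lj j!\,m^{\underline{k+l-j}}$. Each pair contributes $N^{-k-l}\operatorname{Tr}[(A_k)_{(j)}^\dagger(A_l)_{(j)}\rho^{\otimes j}]$. Averaging over $m$ and summing over $k,l$ gives the $j$-th term of the formula. The term $j=0$ is $|G(\rho)|^2$. The norm assumption makes all sums absolutely convergent. ∎

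**Corollary 3.** *Let $M_1,M_2\ge0$ be permutation-invariant operators on $n$ copies that satisfy (2), and let $J\ge1$. There is a conventional test on $O(n^2J)$ copies that errs with probability at most $0.15$ on every $\rho\in\mathcal A\cup\mathcal B$ such that*

$$
(M_i)_{(j)}\le J^jF_i(\rho)\,I\qquad(i=1,2;\ 1\le j\le n). \tag{8}
$$

**Proof.** Apply Lemma 2 to $M_1$ and $M_2$ on separate samples, with $N=400n^2J$. Here $B_j\ge0$, so

$$
\operatorname{Tr}B_j^2\rho^{\otimes j}\le\|B_j\|_\infty\operatorname{Tr}B_j\rho^{\otimes j}\le n^{2j}J^jF_i(\rho)^2.
$$

The estimate $\hat F_i$ therefore has variance at most $(e^{1/400}-1)F_i^2$. By Chebyshev's inequality, both estimates satisfy $|\hat F_i-F_i|\le F_i/4$ with probability at least $0.9$. By (2), the larger estimate then identifies the true hypothesis. Guessing arbitrarily whenever more than $40N$ copies are requested adds at most $0.05$ to the error. ∎

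### C. The cubic bound

**Theorem 4.** *Let $\mathcal A,\mathcal B\subseteq\mathcal D_d$ be spectral, with $T(\rho,\sigma)\ge\eta>0$ for all $\rho\in\mathcal A$ and $\sigma\in\mathcal B$. If $n=\overline S(\mathcal A,\mathcal B)$, then*

$$
S(\mathcal A,\mathcal B)=O\Big(\frac{n^3}\eta+\frac{n^2}{\eta^2}\Big).
$$

**Proof.** Take a central solution $M_1,M_2$. Apply (7) with $K=n$ and $\delta=\eta/8$, and suppose that it succeeds. Put $\hat\tau=1-\sum_{i\le n}\hat x_i$.

Suppose that $\hat\tau\le\eta/4$. Every spectrum satisfying the inequality in (7) then has $\tau_n\le3\eta/8$. Any two such spectra are within $\eta/4+3\eta/4=\eta$ in $\ell_1$. Spectra from different hypotheses are at least $2\eta$ apart in $\ell_1$. Hence only the true hypothesis is compatible with $\hat x$, and we output it.

Suppose instead that $\hat\tau>\eta/4$. The true spectrum then has $\tau_n(x)\ge\eta/8$. The branching rule for the symmetric group gives

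$$
\Pi_\lambda\le\sum_{\mu\subseteq\lambda,\ \mu\vdash n-j}\Pi_\mu\otimes I^{\otimes j}.
$$

Using $f^\mu\le f^\lambda$, $f^{\lambda/\mu}\ge1$ and Lemma 1, we obtain

$$
(\Pi_\lambda)_{(j)}\le\sum_{\mu\subseteq\lambda,\ \mu\vdash n-j} f^\mu s_\mu(x)\,I\le(8n/\eta)^jf^\lambda s_\lambda(x)\,I.
$$

Taking non-negative combinations gives (8) with $J=8n/\eta$. We run the test of Corollary 3 on fresh copies. The total error is at most $0.25$. ∎

**Optimality.** A cubic saving occurs when the hypotheses differ slightly in one small eigenvalue, and their separation in trace distance lies in a part of the spectrum that is too spread out to observe.

**Proposition 5.** *There is a constant $c>0$ with the following property. For all integers $m\ge20$ and all $0<\eta\le1/8$, there are two unitary orbits, in some dimension, at trace distance at least $\eta$, with $\overline S\le2m$ and $S\ge cm^3/\eta$.*

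**Proof.** Put $\beta=2\eta$, $a_0=4\beta/m$ and $a_1=a_0e^{6/m}$. For $a\in[a_0,a_1]$, let $b=1-\beta-a$. Then $a/b\le1/4$. Define

$$
x(a,K)=(b,\ a,\ \beta/K,\dots,\beta/K),
$$

with $K$ equal entries. In dimension $2K+2$, let $\mathcal A$ and $\mathcal B$ be the orbits of $x(a_0,K)$ and $x(a_1,2K)$. We will take $K$ large. Every state in $\mathcal B$ then has weight at least $\eta$ on the $K$-dimensional kernel of any state in $\mathcal A$, which gives the separation.

Let $\lambda=(m,m)$. By (5),

$$
\lim_{K\to\infty}s_\lambda(x(a,K))=\sum_{\mu\subseteq\lambda}s_\mu(a,b)\frac{f^{\lambda/\mu}\beta^{|\lambda/\mu|}}{|\lambda/\mu|!}
=(ab)^m\sum_{\nu\subseteq\lambda}\frac{f^\nu s_\nu(\beta/a,\beta/b)}{|\nu|!}.
$$

For the second equality we put $\nu=(m-\mu_2,m-\mu_1)$, so that $f^{\lambda/\mu}=f^\nu$ and $s_\mu(a,b)=(ab)^ms_\nu(1/a,1/b)$.

Let $w=\beta/a+\beta/b\le m/2$. Since $\sum_{\nu\vdash j}f^\nu s_\nu=p_1^j$, the last sum lies between $\sum_{j\le m}w^j/j!$ and $e^w$. The lower value is at least $e^w/2$, by Markov's inequality for a Poisson variable. Moreover,

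$$
\frac{d}{da}\big(m\ln(ab)+w\big)\ge\frac ma\Big(1-\frac ab-\frac\beta{ma}\Big)\ge\frac m{2a}.
$$

The limit at $a_1$ is thus at least $e^3/2>4$ times the limit at $a_0$. For large $K$, the operators $M_2=\Pi_\lambda$ and $M_1=2f^\lambda s_\lambda(x(a_0,K))\,I$ satisfy (2).

A conventional test on $N$ copies requires the two distributions of Schur–Weyl labels to be at total variation distance at least $1/3$. For fixed $N$, the distributions for $x(a_0,K)$ and $x(a_0,2K)$ have the same limit as $K\to\infty$, by (5). The relative entropy of $x(a_1,2K)$ with respect to $x(a_0,2K)$ is at most their chi-squared divergence, which is at most

$$
2(a_1-a_0)^2/a_0=O(\eta/m^3).
$$

Pinsker's inequality and data processing now rule out $N=\lfloor cm^3/\eta\rfloor$ for small $c$ and large $K$. ∎

## III. Property testing

### A. Small eigenvalues

We need two further tools. The first shows that a postselected test cannot distinguish spectra whose power sums are close.

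**Lemma 6.** *Let $x$ be a spectrum with $\tau=\tau_n(x)>0$, and let $z\in\mathbb R_+^d$ be any vector. If*

$$
\Gamma:=\sum_{k=1}^n\frac1k\Big(\frac n\tau\Big)^k|p_k(z)-p_k(x)|\le\frac15,
$$

*then $\frac34s_\lambda(x)\le s_\lambda(z)\le\frac54s_\lambda(x)$ for every $\lambda\vdash n$.*

**Proof.** In (5), use $|\chi^{\lambda/\mu}|\le f^{\lambda/\mu}$ and then Lemma 1. This gives

$$
|s_\lambda(z)-s_\lambda(x)|\le s_\lambda(x)\sum_{j=1}^n\frac{(n/\tau)^j}{j!}\sum_{\pi\in\mathfrak S_j}\prod_{c\in\pi}|\delta_{|c|}|.
$$

By (6), the sum is at most $e^\Gamma-1<1/4$. ∎

The second tool gives conventional access to the small eigenvalues. For $u\ge0$, let $C_x(u)=\#\{i:x_i>u\}$. For sorted non-negative vectors,

$$
p_k(x)=\int_0^\infty ku^{k-1}C_x(u)\,du,\qquad\|x-y\|_1=\int_0^\infty|C_x-C_y|\,du. \tag{9}
$$

If $x$ is the spectrum of $\rho$, then $C_x$ is a probability density. Its characteristic function is

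$$
\varphi_x(t)=\int_0^\infty e^{itu}C_x(u)\,du=\frac{\operatorname{Tr}(e^{it\rho}-I)}{it}.
$$

**Lemma 7.** *One conventional measurement on a Poisson number of copies, with mean $N$, produces a function $\hat\varphi$ such that $\mathbb E|\hat\varphi(t)-\varphi_x(t)|^2\le2/N$ for all $|t|\le\sqrt N$.*

**Proof.** In Lemma 2, let $A_k$ be $(it)^{k-1}/k!$ times the average of all $k$-cycles. Then $G(\rho)=\varphi_x(t)$. The resulting observables are central, so they can be measured jointly for all $t$.

For every matrix $Y$ and $j\ge1$, the Dyson expansion gives

$$
\operatorname{Tr}B_jY^{\otimes j}=\frac{d^j}{ds^j}G(\rho+sY)\Big|_{s=0}
=(it)^{j-1}\,\mathbb E_r\operatorname{Tr}\big[e^{itr_0\rho}Ye^{itr_1\rho}\cdots Ye^{itr_j\rho}\big],
$$

where $r$ is uniform on the probability simplex. The last trace equals $\operatorname{Tr}V_rY^{\otimes j}$, where $V_r$ is a cyclic shift multiplied by a product unitary.

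The operators $Y^{\otimes j}$ span the permutation-invariant operators. Hence $B_j$ is $(it)^{j-1}$ times the symmetrisation of $\mathbb E_rV_r$, and $\|B_j\|_\infty\le|t|^{j-1}$. The variance is therefore at most $\sum_{j\ge1}t^{2j-2}/(j!N^j)\le(e-1)/N$. ∎

### B. The quadratic bound

Let $\mathcal B^\eta$ be the set of states in $\mathcal D_d$ within trace distance $\eta$ of some state in $\mathcal B$.

**Theorem 8.** *Let $\mathcal A,\mathcal B\subseteq\mathcal D_d$ be spectral, and let $0<\eta\le1$. If $n=\overline S(\mathcal A,\mathcal B^\eta)$ is finite, then*

$$
S(\mathcal A,\mathcal B)=O\Big(\frac{n^2}{\eta^4}+\frac{n^2}{\eta^2}\log^2\frac{2n}\eta\Big).
$$

The idea is as follows. If conventional data fit both $x\in\mathcal A$ and $y\in\mathcal B$, we join the large eigenvalues of $x$ to the small eigenvalues of $y$. The result is close to $y$, yet the postselected test treats it like $x$. Handling large probabilities directly and small ones through their moments is familiar from classical property testing [19]. Here the comparison must hold to relative error for every outcome.

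**Proof.** Take a central solution $M_1,M_2$ for $(\mathcal A,\mathcal B^\eta)$, and set

$$
\theta=2^{-12}\frac\eta n,\qquad K=\lceil1/\theta\rceil,\qquad L=\lceil\log_2(1/\theta)\rceil\ge12,\qquad R=\frac{8L}\theta.
$$

*The test.* Obtain $\hat x$ from (7) with $\delta=\eta/20$. Obtain $\hat\varphi$ from Lemma 7 with $N=R^2$, giving up if more than $20N$ copies are requested. The total number of copies is as claimed. Call a spectrum $x$ *consistent* if

$$
\sum_{i\le K}|x_i-\hat x_i|\le\frac\eta{20},\qquad\int_{-R}^R|\varphi_x-\hat\varphi|^2\,dt\le\theta.
$$

Output 1 if some spectrum in $\mathcal A$ is consistent, and output 2 otherwise.

For the true spectrum, the integral has mean at most $4/R\le\theta/24$. The probability that we give up or that the true spectrum is inconsistent is thus at most $\frac1{20}+\frac1{10}+\frac1{24}<\frac13$. It remains to show that $x\in\mathcal A$ and $y\in\mathcal B$ cannot both be consistent.

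Suppose that they are. Then

$$
\sum_{i\le K}|x_i-y_i|\le\frac\eta{10},\qquad\|\varphi_x-\varphi_y\|_{L^2[-R,R]}\le2\sqrt\theta. \tag{10}
$$

If $\tau_n(x)<\eta/2$, then $\tau_n(y)<0.6\eta$ and $\|x-y\|_1\le1.2\eta$. This puts $x$ in $\mathcal A\cap\mathcal B^\eta$, contrary to (2). Hence $\tau_n(x)\ge\eta/2$.

*Step 1: comparing the small eigenvalues.* Let $u_\ell$ be the uniform density on $[-\ell/2,\ell/2]$, and define the cutoff

$$
\zeta=\mathbf 1_{[-2,2]}*u_1*u_{1/L}^{*L}.
$$

This $C^L$ function takes values in $[0,1]$, equals 1 on $[-1,1]$ and vanishes outside $(-3,3)$. Differentiating the first factor gives $|\zeta'|\le1$. Differentiating $j$ of the last $L$ factors gives $|\zeta^{(j)}|\le(2L)^j$ for $j\le L$.

For $k\ge0$, put $g_k(u)=u^k\zeta(u)$. Leibniz's rule gives

$$
|g_k'|\le 3^k+k3^{k-1}\le4^k,\qquad|g_k^{(L)}|\le\sum_j\binom kjL^j3^{k-j}(2L)^{L-j}\le4^k(2L)^L.
$$

Let $H_k(s)=\int g_k'(u)e^{-isu}du$. By Plancherel's theorem and integration by parts,

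$$
\|H_k\|_2^2\le12\pi\cdot16^k,\qquad|H_k(s)|\le6\cdot4^k(2L)^L|s|^{1-L}.
$$

Define $\Delta_k=\sum_{i=1}^d[g_k(y_i/\theta)-g_k(x_i/\theta)]$. Fourier inversion gives

$$
\Delta_k=\int_0^\infty\frac{g_k'(u/\theta)}\theta\,(C_y-C_x)(u)\,du=\frac1{2\pi}\int H_k(\theta t)\,(\varphi_y-\varphi_x)(t)\,dt.
$$

By (10) and Cauchy–Schwarz, the range $|t|\le R$ contributes at most $\sqrt{12/\pi}\,4^k<2\cdot4^k$ in absolute value. On the remaining range we use $|\varphi_y-\varphi_x|\le2$ and $1/\theta\le2^L$. Its contribution is at most

$$
\frac{12\cdot4^k(2L)^L}{\pi\theta}\int_{8L}^\infty s^{1-L}ds\le\frac{768L^2}{\pi(L-2)2^L}\,4^k\le4^k.
$$

Therefore

$$
|\Delta_k|\le3\cdot4^k\qquad(k\ge0). \tag{11}
$$

*Step 2: joining the spectra.* Let $\psi(v)=1-\zeta(v/\theta)$. For $u\ge0$, put

$$
W(u)=\sum_{i=1}^d\Big(\psi(x_i)\,\mathbf 1[x_i>u]+(1-\psi(y_i))\,\mathbf 1[y_i>u]\Big).
$$

This step function is non-increasing and right-continuous. It satisfies $0\le W\le d+\Delta_0\le d+3$, and it equals $C_x$ on $[3\theta,\infty)$. There is thus a sorted vector $z\in\mathbb R_+^d$ with $C_z=\min\{d,\lfloor W\rfloor\}$, and

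$$
|C_z-W|\le3\cdot\mathbf 1_{[0,3\theta)}. \tag{12}
$$

*Step 3: the vector $z$ is close to $y$.* We have

$$
W(u)-C_y(u)=\sum_i\big(\psi(x_i)\mathbf 1[x_i>u]-\psi(y_i)\mathbf 1[y_i>u]\big).
$$

Terms with $i>K$ vanish, since then $x_i,y_i\le1/i<\theta$. Each remaining term has $L^1$ norm at most

$$
|x_i-y_i|+\min\{x_i,y_i\}\,|\psi(x_i)-\psi(y_i)|\le4|x_i-y_i|,
$$

because $\psi$ is $1/\theta$-Lipschitz and is constant on $[3\theta,\infty)$.

By (9), (10) and (12), $\|z-y\|_1\le9\theta+0.4\eta\le\eta/2$. Normalising $z$ at most doubles this distance, so $z/\|z\|_1\in\mathcal B^\eta$. Since $F_1$ and $F_2$ are homogeneous of the same degree,

$$
F_2(z)\ge2F_1(z). \tag{13}
$$

*Step 4: the test treats $z$ like $x$.* For $k\ge1$, we have $\int_0^\infty ku^{k-1}W\,du=p_k(x)+\theta^k\Delta_k$. Hence (11) and (12) give

$$
|p_k(z)-p_k(x)|\le3(4\theta)^k+3(3\theta)^k\le6(4\theta)^k.
$$

As $4\theta n/\tau_n(x)\le2^{-9}$, Lemma 6 applies with $\Gamma\le6/511$. Together with (2) at $x$, it yields

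$$
F_1(z)\ge\tfrac34F_1(x)>\tfrac58F_1(x)\ge\tfrac54F_2(x)\ge F_2(z).
$$

This contradicts (13). ∎

To *$\varepsilon$-test* a property $\mathcal P$ is to distinguish $\mathcal P$ from the states at distance at least $\varepsilon$ from it. Taking $\eta=\varepsilon$ in Theorem 8 gives the following.

**Corollary 9.** *If a spectral property can be $\varepsilon$-tested with postselection on $n$ copies, then it can be $2\varepsilon$-tested conventionally on $O(\varepsilon^{-4}n^2\log^2(2n/\varepsilon))$ copies.*

## IV. State certification

Certifying a known state $\sigma$ means $\varepsilon$-testing the property $\{\sigma\}$.

**Theorem 10.** *Every $\sigma\in\mathcal D_d$ can be certified with postselection on $\lceil24\sqrt d/\varepsilon\rceil$ copies, using a mixture of product measurements. For $\sigma=I/d$ and $\varepsilon\le1/3$, every postselected test needs more than $\sqrt d/(15\varepsilon)$ copies.*

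**Proof.** *Achievability.* For a Haar-random unit vector $v$, let

$$
E_v=\tfrac12(I+d|v\rangle\langle v|),\qquad q_v=\operatorname{Tr}E_v\sigma\ge\tfrac12.
$$

Take $M_1=2I$ and $M_2=\mathbb E[q_v^{1-n}E_v^{\otimes n}]$. After rescaling, this is a mixture of product measurements. Since $\mathbb EE_v=I$, we have $F_2(\sigma)=1$.

Suppose that $T(\rho,\sigma)\ge\varepsilon$, and put $\Delta=\rho-\sigma$. The inequality $r^n\ge n(r-1)_+$ for $r\ge0$ gives

$$
F_2(\rho)\ge n\,\mathbb E(\operatorname{Tr}E_v\Delta)_+=\frac{nd}4\,\mathbb E|\langle v|\Delta|v\rangle|.
$$

We bound the last mean by the fourth-moment method, as in [20]. Writing $v$ as a normalised Gaussian vector shows that $d\,\mathbb E|\langle v|\Delta|v\rangle|=\mathbb E|X|$ for $X=\sum_ia_i(\xi_i-1)$. Here the $a_i$ are the eigenvalues of $\Delta$, and the $\xi_i$ are independent exponential variables of mean 1.

We have $\mathbb EX^2=\|\Delta\|_2^2$ and $\mathbb EX^4\le9\|\Delta\|_2^4$. Hölder's inequality gives $\mathbb E|X|\ge\|\Delta\|_2/3\ge2\varepsilon/(3\sqrt d)$. Hence $F_2(\rho)\ge n\varepsilon/(6\sqrt d)\ge4$, which proves (2).

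*Converse.* We use the ensemble of [6]. Let $r=\lfloor d/2\rfloor$. Let $Z$ have $r$ eigenvalues $1$, $r$ eigenvalues $-1$, and a zero eigenvalue if $d$ is odd. The states $\rho_U=(I+3\varepsilon UZU^\dagger)/d$ are at distance $3\varepsilon r/d\ge\varepsilon$ from $I/d$.

For $\mu\vdash k$, equation (5) with $x=0$ and equation (6) give

$$
|s_\mu(Z)|\le f^\mu c_k,\qquad\text{where }\sum_kc_kt^k=(1-t^2)^{-r}.
$$

If $\mu$ has at most $d$ rows, the hook-content formula gives

$$
s_\mu(1^d)=\frac{f^\mu}{k!}\prod_{(i,j)\in\mu}(d+j-i)\ge\frac{f^\mu}{k!}\Big(\frac de\Big)^k.
$$

Indeed, a column of length $l$ contributes at least $d^{\underline l}\ge(d!)^{l/d}\ge(d/e)^l$.

The twirling formula in (4) holds for any Hermitian matrix, so $\|\mathbb E(UZU^\dagger)^{\otimes k}\|_\infty\le k!(e/d)^kc_k$. Let $n\le\sqrt d/(15\varepsilon)$ and $t=3e\varepsilon n/d$. Then $rt^2<0.15$. Expanding the tensor power gives

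$$
\|\mathbb E(d\rho_U)^{\otimes n}-I\|_\infty\le\sum_{k\ge1}\binom nk(3\varepsilon)^kk!\Big(\frac ed\Big)^kc_k\le(1-t^2)^{-r}-1<\frac14.
$$

The claim follows from (3). ∎

The property $\{I/d\}$ is spectral, and its conventional complexity is $\Theta(d/\varepsilon^2)$ [6]. Theorem 10 therefore shows that the exponent 2 in Theorem 8 and Corollary 9 is optimal.

**Remark.** Suppose that $\rho$ is promised to be diagonal, with entries $P_i$. Take $M_1=2I$ and $M_2=d^{n-1}\sum_i|i\rangle\langle i|^{\otimes n}$. Then $F_2(I/d)=1$, and

$$
F_2(\rho)=\frac1d\sum_i(dP_i)^n\ge n\,T(\rho,I/d).
$$

Classical uniformity testing thus takes at most $\lceil4/\varepsilon\rceil$ postselected samples, against order $\sqrt d/\varepsilon^2$ conventional ones [15]. Invariance under relabelling of outcomes gives no dimension-free simulation.

## V. State estimation

### A. Spectrum estimation

**Theorem 11.** *For every $\varepsilon>0$, there is a postselected spectrum estimator with accuracy $\varepsilon$ that uses $O_\varepsilon(d\log^4d)$ copies. For every integer $k\ge2$, there is $\varepsilon_k>0$ such that accuracy $\varepsilon_k$ requires more than $\frac1{10}\lfloor d/k\rfloor^{1-1/k}$ copies for all $d\ge k$.*

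**Proof.** *Achievability.* We estimate the decreasing function

$$
v_x(s)=e^{-s}\ln\det(I+e^s\rho)=\int_0^\infty\frac{C_x(u)}{1+e^su}\,du\in[0,1].
$$

We first show that there is a constant $A_\varepsilon$, independent of $d$, such that

$$
\|x-y\|_1\le\varepsilon+A_\varepsilon\|v_x-v_y\|_{L^1(\mathbb R)}. \tag{14}
$$

Put $Q_x(w)=e^{-w}C_x(e^{-w})$ and $Q=Q_x-Q_y$. Then $\|Q\|_1=\|x-y\|_1$. Each $x_i$ contributes at most $2x_i$ to the total variation of $Q_x$, so $Q$ has total variation at most 4.

Also, $-v_x'=Q_x*\ell$, where $\ell(s)=e^s/(1+e^s)^2$. The Fourier transform of $\ell$ is $\pi\xi/\sinh\pi\xi$, which is smooth and has no real zeros.

By rescaling, choose a Schwartz function $\kappa$ with integral 1, compactly supported Fourier transform and $\int|w\kappa(w)|\,dw\le\varepsilon/4$. Then $\|Q-Q*\kappa\|_1\le\varepsilon$. Dividing Fourier transforms gives a Schwartz function $h$ with $\kappa=\ell*h$. Hence $Q*\kappa=-(v_x-v_y)*h'$, and (14) holds with $A_\varepsilon=\|h'\|_1$.

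Next we reduce to finitely many values of $s$. Fix $\gamma\in(0,1/2]$ with $6\gamma A_\varepsilon\le\varepsilon$. The interval $[\ln\gamma,\ln(d/\gamma^2)]$ has length $\Lambda=\ln(d/\gamma^3)$. Cover it by a grid of $O_\varepsilon(\log d)$ points, including its endpoints, with spacing at most $\gamma$. Put $\delta=\gamma/\Lambda$.

Suppose that $|v_x-v_y|\le2\delta$ on the grid. By monotonicity, the integral of $|v_x-v_y|$ over the interval is at most $2\delta\Lambda+\gamma=3\gamma$. The bounds $1-e^s\le v_x(s)\le\min\{1,\sqrt{de^{-s}}\}$ show that the two tails contribute at most $\gamma$ and $2\gamma$. By (14), $\frac12\|x-y\|_1\le\varepsilon$. It therefore suffices to estimate each grid value within $\delta$ and to output any spectrum that fits these estimates within $\delta$.

Fix a grid point $s$, and let $t=e^s\ge\gamma$. The positive $d$-copy operator

$$
E=\sum_{j=0}^dt^j\,\Pi_{(1^j)}\otimes I^{\otimes(d-j)}
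$$

has expectation $\det(I+t\rho)=e^{tv_x(s)}$. On $rd$ copies, take conclusive outcomes $l=0,\dots,r$ with operators proportional to $e^{-tl^2/(2r)}E^{\otimes l}\otimes I$. The conditional law of $l$ is proportional to $\exp[-t(l-rv_x(s))^2/(2r)]$. Comparing with the integer nearest to $rv_x(s)$ gives, for $r\delta\ge1$,

$$
\Pr\big[|l/r-v_x(s)|>\delta\big]\le(r+1)e^{-3\gamma r\delta^2/8}.
$$

Use separate copies for each grid point, and require all outcomes to be conclusive. A union bound shows that $r=O_\varepsilon(\log^3d)$ suffices. The total is $O_\varepsilon(d\log^4d)$ copies.

*Converse.* Take a probability vector $a\in\mathbb R^k$ with distinct positive entries. Slightly perturb the constant term of $\prod_i(u-a_i)$. The roots form another probability vector $b$, with the same power sums $p_1,\dots,p_{k-1}$. Sort both vectors, and put $\varepsilon_k=\|a-b\|_1/5$.

Let $q=\lfloor d/k\rfloor$. Form $x$ and $y$ by repeating each entry of $a/q$ and $b/q$ exactly $q$ times. An estimator with accuracy $\varepsilon_k$ distinguishes their orbits. If $n\le q^{1-1/k}/10$, however, then $\tau_n(x)\ge1/2$, and the quantity in Lemma 6 satisfies

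$$
\Gamma\le q\sum_{j\ge k}(2n/q)^j\le\tfrac54\,5^{-k}<\tfrac15.
$$

By (4) and (3), no postselected test on $n$ copies distinguishes the orbits. ∎

### B. Tomography

When the eigenvectors must be learnt as well, postselection saves at most a constant factor.

**Theorem 12.** *For $\varepsilon\le1/100$, every postselected estimator of a state in $\mathcal D_d$ with accuracy $\varepsilon$ uses at least $d^2/(5000\varepsilon^2)$ copies.*

The matching upper bound needs no postselection [8]. The conventional lower bound of [9] controls the information gained on average over outcomes. Here we must control every outcome. We do so with a de Finetti-type operator inequality (cf. [21]), weighted by a power of the determinant.

**Proof.** Suppose that $n$ copies suffice, and let $b=\max\{d,\lceil n/d\rceil\}$. Adding unused copies, we may assume that the estimator acts on $bd$ copies. Let $D=d^2-1$, and let $\mu$ be normalised Lebesgue measure on $\mathcal D_d$. We claim that every state $\rho$ satisfies

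$$
(\det\rho)^b\rho^{\otimes bd}\le\big(4e\sqrt{b/d}\big)^D\,\Sigma,\qquad\Sigma=\int(\det\sigma)^b\sigma^{\otimes bd}\,d\mu(\sigma). \tag{15}
$$

Let $\pi_\nu$ be the polynomial representation of $\mathrm{GL}_d$ with highest weight $\nu$. On the Schur–Weyl block $\lambda\vdash bd$, the left side of (15) acts as $\pi_\nu(\rho)\otimes I$, where $\nu_i=\lambda_i+b$. Its norm is $x^\nu=\prod_ix_i^{\nu_i}$. Write $m=|\nu|=2bd$.

The measure $\mu$ is the law of the marginal of a Haar-random pure state on $\mathbb C^d\otimes\mathbb C^d$ [22]. Hence

$$
\int\sigma^{\otimes m}d\mu=\frac{D!}{(D+m)!}\sum_{g\in\mathfrak S_m}d^{\,\#\mathrm{cycles}(g)}g.
$$

The sum acts on block $\nu$ as the scalar $\prod_{(i,j)\in\nu}(d+j-i)$. Thus $\int\pi_\nu(\sigma)\,d\mu=c_\nu I$, where

$$
c_\nu=\frac{D!}{(D+m)!}\prod_i\frac{(\nu_i+d-i)!}{(d-i)!}.
$$

It follows that

$$
\frac{x^\nu}{c_\nu}=\binom{D+m}{D}\cdot\frac{m!\,x^\nu}{\prod_i\nu_i!}\cdot\prod_i\binom{\nu_i+d-i}{d-i}^{-1}.
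$$

We bound the three factors in turn.

- Since $D+m\le3bd$ and $D\ge\frac34d^2$, the first is at most $(4eb/d)^D$.
- We have $x^\nu\le\prod_i(\nu_i/m)^{\nu_i}$ and $\nu_i\ge b$. By Stirling's bounds, the second is at most $e\sqrt{2bd}\,(2\pi b)^{-d/2}\le(d/b)^{(d-1)/2}$.
- Since $\binom{\nu_i+d-i}{d-i}\ge(b/d)^{d-i}$, the third is at most $(d/b)^{d(d-1)/2}$.

The last two exponents add up to $D/2$, which proves (15).

A trace-distance ball of radius $\varepsilon$ lies in a translate of $\varepsilon(\mathcal D_d-\mathcal D_d)$. The Rogers–Shephard inequality [23] states that $\operatorname{vol}(\mathcal K-\mathcal K)\le\binom{2D}{D}\operatorname{vol}\mathcal K$ for a convex body $\mathcal K$ of dimension $D$. So the ball has $\mu$-measure at most $(4\varepsilon)^D$.

Let $M_o$ be the conclusive operators, $\hat\rho_o$ their estimates, and $M=\sum_oM_o$. For continuous outcomes, read the sums as integrals. Integrating the success condition against $(\det\rho)^b\,d\mu$ and using (15) gives

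$$
\tfrac23\operatorname{Tr}M\Sigma\le\sum_o\int_{T(\rho,\hat\rho_o)\le\varepsilon}(\det\rho)^b\operatorname{Tr}M_o\rho^{\otimes bd}\,d\mu\le\big(16e\varepsilon\sqrt{b/d}\big)^D\operatorname{Tr}M\Sigma.
$$

Since $\operatorname{Tr}M\Sigma>0$ and $D\ge3$, we get $b\ge d/(2500\varepsilon^2)\ge4d$. Therefore $b=\lceil n/d\rceil$, and $n\ge bd/2\ge d^2/(5000\varepsilon^2)$. ∎

## VI. Multipartite states

Let $\mathbb C^d=\mathbb C^{d_1}\otimes\dots\otimes\mathbb C^{d_r}$. Properties such as separability are invariant only under local unitaries, so they are not spectral. Corollary 3 still applies if the test tolerates noise. Write $\mathcal N_\eta(\rho)=(1-\eta)\rho+\eta I/d$.

**Theorem 13.** *Let $\mathcal A,\mathcal B$ be invariant under local unitaries, and let $0<\eta<1$. If $n=\overline S(\mathcal N_\eta(\mathcal A),\mathcal N_\eta(\mathcal B))$ is finite, then*

$$
S(\mathcal A,\mathcal B)=O\big((2n)^{2r+2}/\eta\big).
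$$

**Proof.** By averaging, assume that $M_1,M_2$ are permutation invariant and commute with all $(U_1\otimes\dots\otimes U_r)^{\otimes n}$.

Let $M\ge0$ be any operator on $m\le n$ copies with this unitary invariance. Fix one party, of dimension $d'$. Let $\mathcal E$ take the normalised partial trace over that party's $m$-th subsystem and replace it by the identity. We prove an inequality of Pimsner–Popa type [24]:

$$
M\le4n^2\,\mathcal E(M). \tag{16}
$$

If $d'\le2n$, this holds because $\mathcal E$ is an average of $d'^2$ unitary conjugations, one of which is trivial.

Suppose that $d'>2n$. Let $V_i$ swap the party's subsystems $i$ and $m$, with $V_m=I$. Schur–Weyl duality and the coset decomposition of $\mathfrak S_m$ give $M^{1/2}=\sum_{i=1}^mV_iX_i$, where each $X_i$ acts trivially on the party's $m$-th subsystem. By Cauchy–Schwarz, $M\le m\sum_iX_i^\dagger X_i$.

For $i\ne j$, the operator $\mathcal E(V_iV_j)$ is $1/d'$ times a permutation. Hence

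$$
\mathcal E(M)=\sum_{i,j}X_i^\dagger\,\mathcal E(V_iV_j)\,X_j\ge\Big(1-\frac{m-1}{d'}\Big)\sum_iX_i^\dagger X_i\ge\frac M{2n}.
$$

This proves (16).

The map $\mathcal E$ preserves positivity and the unitary invariance. We may therefore apply (16) to all $r$ parties of each of the last $j$ copies. For any state $\rho\ge\eta I/d$, this gives

$$
(M_i)_{(j)}\le(2n)^{2rj}\operatorname{Tr}\big[M_i\big(\rho^{\otimes(n-j)}\otimes(I/d)^{\otimes j}\big)\big]\,I\le\Big(\frac{(2n)^{2r}}\eta\Big)^jF_i(\rho)\,I.
$$

The conventional test applies $\mathcal N_\eta$ to every copy and then uses Corollary 3 with $J=(2n)^{2r}/\eta$. ∎

For example, depolarising noise preserves separability. A postselected $\varepsilon$-test of bipartite separability on $n$ copies therefore gives a conventional $2\varepsilon$-test on $O(n^6/\varepsilon)$ copies.

## VII. Discussion

For separated spectral hypotheses, a small probability of a conclusive outcome does not make a test expensive to replace. An outcome can have probability as small as $1/n!$, yet polynomially many copies determine that probability to constant relative error. The estimate can fail only for states close to low rank, and their spectra can be learnt directly. Lemma 1 expresses the restriction that unitary invariance imposes. Classical symmetric tests escape it because they can postselect on collisions between samples.

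Our bounds concern copies only, and we make no claim about running time. We do not know whether the logarithms in Theorem 8 are necessary, or what the best exponent in Theorem 13 is. The dependence on $\varepsilon$ in postselected spectrum estimation is also open. Finally, certification and spectrum estimation both attain an essentially quadratic saving, and it would be interesting to characterise the spectral properties for which this happens.
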